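\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sequential structural estimation at the cost of solving the model once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fukasawa (2026) shows that sequential algorithms with the zero-Jacobian property converge near-quadratically in large samples when the model is correctly specified and each iteration is computed exactly. This paper strengthens that result and determines the least possible cost of Jacobian-free estimation. A second-order mapping gives quadratic convergence in finite samples, with or without misspecification, and near-cubic convergence in large samples under correct specification.

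The main result counts evaluations of the equilibrium mapping, a contraction with modulus $\beta$. Solving the model once to accuracy $N^{-1/2}$ takes $T_N=\ln N/(2\ln(1/\beta))$ evaluations. With $n$ parameters and a start in a fixed neighborhood of the truth, the maximum likelihood or GMM estimator can be computed up to $o_p(N^{-s/2})$, $s\ge1$, with $[s+n(s-1)+o(1)]T_N$ evaluations, whatever the dimension of the equilibrium. Efficient estimation ($s=1$) therefore costs asymptotically one model solution. Under misspecification the constant is $(n+1)s$. No Jacobian-free algorithm, even a randomized one, can improve either constant in the worst case.

\medskip\noindent\textbf{Keywords:} Sequential estimation; Equilibrium constraints; Jacobian-free algorithms; Misspecification; Query complexity
\end{abstract}

\section{Introduction}

Estimators of dynamic choice models, games and demand systems are commonly defined by
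\begin{equation}\label{eq:P}
\min_{\theta\in\R^n,\;Y\in\R^{n_Y}}Q(\theta,Y)\qquad\text{s.t.}\qquad G(Y;\theta)=0 .
\end{equation}
Here $\theta$ is the structural parameter, $Y$ collects the equilibrium variables, and $Q$ is a maximum likelihood (MLE) or generalized method of moments (GMM) criterion based on $N$ observations. The nested fixed point (NFXP) algorithm solves the constraint at every trial value of $\theta$. A sequential algorithm instead substitutes a cheap approximation of the equilibrium into $Q$, minimizes, and updates the approximation.

Write $\gamma=(\theta,Y)$, let $\hg$ solve (\ref{eq:P}), and put
\[
\Delta_k=\|\gamma_k-\hg\|,\qquad \ell=\|\nabla_YQ(\hg)\| .
\]
The main result of Fukasawa (2026, Propositions 5--7) concerns algorithms with the zero-Jacobian property (ZJP), including the Sequential Linearly Constrained (SLC) algorithm introduced there. They satisfy $\Delta_{k+1}=O(\ell\Delta_k+\Delta_k^2)$, and $\ell=O_p(N^{-1/2})$ under correct specification. Hence a root-$N$ consistent start gives $\Delta_k=O_p(N^{-(k+1)/2})$, and a start with error $o_p(N^{-1/4})$ gives efficiency in one iteration.

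That result has three limitations. It needs correct specification. Its condition on $\ell$ can fail for MLE when $n_Y$ grows with $N$. Finally, it counts exact iterations. Each SLC iteration solves $n+1$ linear systems, and the result does not bound the number of evaluations of $G$ that a Jacobian-free implementation spends on them.

This paper makes two contributions. The first is a faster recursion, $\Delta_{k+1}=O(\ell\Delta_k^2+\Delta_k^3)$, which needs neither correct specification nor Lagrange multipliers (Propositions \ref{p:exact} and \ref{p:rates}).

The second and main contribution is the exact leading term of the total cost (Propositions \ref{p:upper} and \ref{p:lower}). Suppose that $G(Y;\theta)=Y-\Phi(Y;\theta)$, where $\Phi$ is a local contraction with modulus $\beta$. Successive approximation solves the model at one value of $\theta$, to accuracy of order $N^{-1/2}$, in
\[
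T_N=\frac{\ln N}{2\ln(1/\beta)}
\]
evaluations of $\Phi$. To compute $\hth$ up to $o_p(N^{-s/2})$, where $s\ge1$, a total of $(\tau+o(1))T_N$ evaluations is sufficient and, in the worst case, necessary, where
\begin{equation}\label{eq:tau}
\tau=\begin{cases}s+n(s-1)&\text{under correct specification},\\ (n+1)s&\text{if misspecification is allowed}.\end{cases}
\end{equation}
The initial value need not be consistent, and $n_Y$ is unrestricted. For an efficient estimator of a correctly specified model, $\tau=1$ for every $n$. Table \ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Comparison of results}\label{tab}
\begin{tabular}{lcc}
\hline
 & Fukasawa (2026) & This paper\\
\hline
Error after an exact iteration & $\ell\Delta_k+\Delta_k^2$ & $\ell\Delta_k^2+\Delta_k^3$\\
$\Delta_k$ from a root-$N$ start & $N^{-(k+1)/2}$ & $N^{-(2^{k+1}-1)/2}$\\
Start for one-iteration efficiency & $o_p(N^{-1/4})$ & $o_p(N^{-1/6})$\\
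Convergence under misspecification & Not guaranteed & Quadratic\\
Evaluations of $\Phi$ for efficiency & No bound given & $(1+o(1))T_N$, optimal\\
\hline
\end{tabular}

\smallskip{\footnotesize Notes. Rows 2 and 3 assume $\ell=O_p(N^{-1/2})$. Row 5 assumes contraction and correct specification.}
\end{table}

Section \ref{s:lit} discusses earlier work. Section \ref{s:alg} analyzes the algorithms for a fixed sample. Section \ref{s:stat} gives the statistical results and the lower bound, and Section \ref{s:con} concludes. All proofs are in Appendix \ref{s:proof}.

\section{Literature}\label{s:lit}

Fukasawa (2026) unifies the algorithms of Aguirregabiria and Mira (2002), Lee and Seo (2015), and Dearing and Blevins (2025). The central role of $\ell$ is that paper's observation. A footnote to its Section 4.3 also suggests that small errors in the derivative of the equilibrium should matter little. The present paper finds how large those errors may be and how much computation this saves.

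Quadratic convergence by itself is not new. Lagrangian methods attain it by using multipliers (Robinson, 1972). Kasahara and Shimotsu (2008) attain it with a modified pseudo-likelihood algorithm for single-agent dynamic models. Placing a second-order model inside the objective is the idea behind tensor methods (Schnabel and Frank, 1984; Gould et al., 2019), and Proposition \ref{p:exact} adapts it to (\ref{eq:P}).

Several methods interleave solution and estimation. Imai et al.\ (2009) do so within a Bayesian sampler. Kasahara and Shimotsu (2012) apply the fixed-point mapping $q$ times per iteration and approach efficiency as $q$ grows. One-shot design optimization seeks a cost within a constant factor of one model solution (Hamdi and Griewank, 2011), and warm starts serve a similar purpose in bilevel optimization (Arbel and Mairal, 2022). These last two approaches use products with the transposed Jacobian. Algorithm \ref{a:graded} borrows differentiated fixed-point iterations (Griewank and Faure, 2002) and decreasing inner tolerances (Dembo et al., 1982). Its statistical analysis uses a description-length argument in the spirit of Dwork et al.\ (2015).

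As for lower bounds, the rate $\beta$ per query is known to be optimal for computing one fixed point in high dimension (Park and Ryu, 2022; Jang and Ryu, 2026). Derezi\'nski et al.\ (2026) and Halikias et al.\ (2026) show that lacking the transpose can make problems in linear algebra much harder. Hiding a hard instance behind a random orthogonal matrix is a standard device (e.g., Carmon et al., 2020). To my knowledge, none of this work yields the constants in (\ref{eq:tau}) or their dependence on specification.

\section{Sequential algorithms with a second-order mapping}\label{s:alg}

\subsection{Problem setting}

The parameter $\theta$ carries the Euclidean norm $|\cdot|$, and $e_i$ denotes a coordinate vector. The variable $Y$ and the values of $G$ carry an arbitrary norm $\|\cdot\|$, such as the sup norm. Put $\|\gamma\|=\max\{|\theta|,\|Y\|\}$, and give derivatives the induced operator norms. Arithmetic is exact throughout.

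Let $\Y(\theta)$ be the branch of solutions of $G(Y;\theta)=0$ through $\hg$, and let $Q_{NFXP}(\theta)=Q(\theta,\Y(\theta))$.

\begin{assumption}\label{as:reg}
For some $L\ge1$:

(a) On $\mathcal B=\{\|\gamma-\hg\|\le1/L\}$, the functions $Q$ and $G$ are $C^3$, and their derivatives of orders one to three have norm at most $L$.

(b) $G(\hg)=0$ and $\|(\nabla_YG(\hg))^{-1}\|\le L$.

(c) $\nabla Q_{NFXP}(\hth)=0$ and $\nabla^2Q_{NFXP}(\hth)\succeq I/L$.
\end{assumption}

By the implicit function theorem, $\Y$ exists on a ball about $\hth$ whose radius depends only on $L$. Its first three derivatives are bounded there in terms of $L$. No constant in this section depends on $n_Y$.

\subsection{Local convergence speed}

Both algorithms below approximate $\Y$ at iteration $k$ by a mapping
\begin{equation}\label{eq:Ups}
\Upsilon_k(\theta)=y+Z(\theta-\theta_k)+\tfrac12B[\theta-\theta_k,\theta-\theta_k],
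\end{equation}
where $B$ is symmetric and bilinear. Let $\theta_k^+$ be the local minimizer of $\widetilde Q_k(\theta)=Q(\theta,\Upsilon_k(\theta))$ nearest to $\theta_k$. As in SLC, this minimization never evaluates $G$. Write $R_k=\Upsilon_k-\Y$ and $\eta_j=\|D^jR_k(\theta_k)\|$ for $j=0,1,2$.

\begin{lem}\label{l:step}
Under Assumption \ref{as:reg} there are $r_1,C>0$, depending only on $L$, with the following property. If $|\theta_k-\hth|$, $\eta_0$, $\eta_1$ and $\eta_2$ are at most $r_1$, then $\theta_k^+$ is well defined and
\[
|\theta_k^+-\hth|+\|\Upsilon_k(\theta_k^+)-\widehat Y\|
\le C\Big(\|R_k(\hth)\|+\big|\nabla_YQ(\hg)\,DR_k(\hth)\big|\Big).
\]
\end{lem}

An error in the level of the equilibrium thus passes fully into the estimate, while an error in its slope is multiplied by at most $\ell$.

\begin{algo}[Exact linear solves]\label{a:exact}
Given $\gamma_0$, repeat for $k=0,1,\dots$:
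\begin{enumerate}
\item Set $\bar Y=Y_k-(\nabla_YG(\gamma_k))^{-1}G(\gamma_k)$, $\bar\gamma=(\theta_k,\bar Y)$ and $H=\nabla_YG(\bar\gamma)$.
\item Set $y=\bar Y-H^{-1}G(\bar\gamma)$, $Z=-H^{-1}\nabla_\theta G(\bar\gamma)$ and, for $i\le j$,
\[
B[e_i,e_j]=-H^{-1}D^2G(\bar\gamma)[(e_i,Ze_i),(e_j,Ze_j)] .
\]
\item Set $\theta_{k+1}=\theta_k^+$ and $Y_{k+1}=\Upsilon_k(\theta_{k+1})$.
\end{enumerate}
\end{algo}

An iteration solves $n+2+n(n+1)/2$ linear systems. None of them involves a transposed Jacobian.

\begin{prop}\label{p:exact}
Under Assumption \ref{as:reg} there are $r_0,C>0$, depending only on $L$, such that Algorithm \ref{a:exact} is well defined whenever $\Delta_0\le r_0$, and
\[
\Delta_{k+1}\le C(\ell\Delta_k^2+\Delta_k^3)\le\Delta_k/2\qquad\text{for all }k\ge0 .
\]
\end{prop}

SLC satisfies no such bound. Take $n=1$, $G=(Y_1-\theta,\,Y_2-\theta^2/2)$ and $Q=Y_1^2/2+(Y_2+\ell)^2/2$ with $\ell>0$, so that $\hth=0$. The SLC update is $\theta_{k+1}=-\theta_k(\ell-\theta_k^2/2)/(1+\theta_k^2)$. It converges only linearly if $\ell<1$, and the solution repels it if $\ell>1$.

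\subsection{Jacobian-free implementation with graded accuracy}

\begin{assumption}\label{as:con}
$G(Y;\theta)=Y-\Phi(Y;\theta)$, and $\|\nabla_Y\Phi\|\le\beta$ on $\mathcal B$ for some $\beta\in(0,1)$.
\end{assumption}

The smoothed Bellman operator is the leading example, with $\beta$ the discount factor. Any problem satisfying Assumption \ref{as:reg} can be put in this form on a smaller ball by taking $\Phi=Y-(\nabla_YG(\gamma_0))^{-1}G$. An evaluation of $\Phi$ then includes a linear solve.

The next algorithm computes $y$, $Z$ and $B$ to three different accuracies and carries all three forward between iterations. Its inputs are a target accuracy $\varepsilon>0$, a number $\bar\ell\in(0,L]$ that stands in for $\ell$, and a coarse tolerance $\delta\in[\varepsilon,r]$. The constants $A$ and $r$ are supplied by Proposition \ref{p:cost}.

Put $h=\varepsilon/A^2$ and $\zeta=\min\{\delta,\varepsilon/(A\bar\ell)\}$. Starting from $t_{0,0}=r$ and $t_{1,0}=t_{2,0}=1$, define tolerances
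\begin{equation}\label{eq:tol}
\begin{aligned}
t_{2,k+1}&=\max\{\delta,\ t_{0,k}\},\\
t_{1,k+1}&=\max\{\zeta,\ t_{2,k+1}t_{0,k}\},\\
t_{0,k+1}&=\max\{\varepsilon,\ A\,t_{1,k+1}\max(\bar\ell,t_{0,k})\},
\end{aligned}
\end{equation}
and step counts
\[
q_{j,k}=\left\lceil\frac{\ln(A^3t_{j,k}/t_{j,k+1})}{\ln(1/\beta)}\right\rceil,\qquad j=0,1,2 .
\]
Let $K$ be the first $k$ with $t_{0,k}=\varepsilon$. Let $[\theta]$ be a nearest point to $\theta$ in the grid $(h/\sqrt n)\mathbb Z^n$, so that $|[\theta]-\theta|\le h$.

\begin{algo}[Graded accuracy]\label{a:graded}
Given $\gamma_0$, let $\Upsilon_{-1}\equiv Y_0$. Repeat for $k=0,\dots,K-1$:
\begin{enumerate}
\item Set $y=\Upsilon_{k-1}(\theta_k)$, $Z=D\Upsilon_{k-1}(\theta_k)$ and $B=D^2\Upsilon_{k-1}$.
\item Apply $y\leftarrow\Phi(y;\theta_k)$ a total of $q_{0,k}$ times. Set $\bar\gamma=(\theta_k,y)$.
\item For each $i$, apply $Ze_i\leftarrow D\Phi(\bar\gamma)[(e_i,Ze_i)]$ a total of $q_{1,k}$ times.
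\item For each $i\le j$, compute $c_{ij}=D^2\Phi(\bar\gamma)[(e_i,Ze_i),(e_j,Ze_j)]$. Apply
$B[e_i,e_j]\leftarrow\nabla_Y\Phi(\bar\gamma)B[e_i,e_j]+c_{ij}$ a total of $q_{2,k}$ times.
\item Define $\Upsilon_k$ by (\ref{eq:Ups}). Set $\theta_{k+1}=[\theta_k^+]$ and $Y_{k+1}=\Upsilon_k(\theta_{k+1})$.
\end{enumerate}
Every directional derivative of $\Phi$ is replaced by a forward difference with step $h$.
\end{algo}

The algorithm therefore uses only values of $\Phi$. Once $\Phi(\bar\gamma)$ is stored, a first derivative costs one evaluation and each $c_{ij}$ costs three. The rounding in Step 5 is needed only for MLE with high-dimensional $Y$.

\subsection{Computational costs}

\begin{prop}\label{p:cost}
Under Assumptions \ref{as:reg} and \ref{as:con} there are $A,r,C>0$, depending only on $(L,\beta,n)$, with the following property. Suppose that $\Delta_0\le r$ and that, at each iteration reached by Algorithm \ref{a:graded},
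\begin{equation}\label{eq:H}
\big|\nabla_YQ(\hg)\,DR_k([\hth])\big|\le\bar\ell\,\big\|DR_k([\hth])\big\| .
\end{equation}
This holds in particular if $\ell\le\bar\ell$. Then the algorithm is well defined,
\[
\Delta_K\le\varepsilon,\qquad K\le C\left(\ln\ln\frac1\delta+\frac{\ln(1/\varepsilon)}{\ln(1/\delta)}\right),
\]
and the number of evaluations of $\Phi$ is at most
\begin{equation}\label{eq:cost}
\frac{\ln(1/\varepsilon)+n\max\{0,\ln(\bar\ell/\varepsilon)\}}{\ln(1/\beta)}+C\left(K+\ln\frac1\delta\right).
\end{equation}
\end{prop}

The leading term pays for one vector computed to accuracy $\varepsilon$ and $n$ vectors computed to accuracy $\varepsilon/\bar\ell$. The changes in $\theta$ between iterations affect only the remainder. So do the $n(n+1)/2$ curvature vectors, which are needed only to accuracy $\delta$.

\section{Sequential algorithm for structural estimation}\label{s:stat}

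Now let $N\to\infty$ with $n$ fixed. The dimension $n_Y$, the norm and the model may depend on $N$. Let $\gamma^*=(\theta^*,Y^*)$, with $G(\gamma^*)=0$, be the true value, or the pseudo-true value under misspecification.

\begin{assumption}\label{as:stat}
With probability approaching one, Assumption \ref{as:reg} holds with a fixed nonrandom $L$. Moreover, $\|\hg-\gamma^*\|=O_p(N^{-1/2})$ and $\sqrt N(\hth-\theta^*)\to_d\mathcal N(0,\Sigma_\theta)$.
\end{assumption}

The second sentence is Assumption 5(e) of Fukasawa (2026). In fixed dimension, the first follows from the population version of Assumption \ref{as:reg} and a uniform law of large numbers for the first three derivatives of $Q$. Correct specification enters through the next condition.

\begin{assumption}\label{as:cs}
One of the following holds.

(a) $\ell=O_p(N^{-1/2})$.

(b) $Q(\gamma)=-N^{-1}\sum_i\ln f_i(w_i\mid\gamma)$. Conditionally on covariates $\mathcal X$, the objects $G$, $\gamma^*$ and $\gamma_0$ are nonrandom, and the scores $\psi_i=\nabla_Y\ln f_i(w_i\mid\gamma^*)$ are independent with mean zero. Also, $N^{-1}\sum_iE[\|\psi_i\|^2\mid\mathcal X]=O_p(1)$.
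\end{assumption}

Fukasawa (2026, Section 4.1) verifies (a) for correctly specified MLE and GMM with fixed $n_Y$. For MLE with growing $n_Y$, Assumption 7(b-MLE) of that paper requires $\|\nabla_YQ(\gamma^*)\|_1=O_p(N^{-1/2})$. This is restrictive. In an entry game with continuous covariates, each coordinate of $Y$ enters the likelihood of a single market. Then $\|\nabla_YQ(\gamma^*)\|_1=N^{-1}\sum_i\|\psi_i\|_1$, which has a positive limit for i.i.d.\ markets. Condition (b) allows this case.

\subsection{Asymptotic property under consistent initial values}

\begin{prop}\label{p:rates}
Under Assumption \ref{as:stat}, Algorithm \ref{a:exact} has the following properties for each fixed $k\ge1$.

(1) If $\|\gamma_0-\gamma^*\|=O_p(N^{-b})$ with $0<b\le1/2$, then $\Delta_k=O_p(N^{-2^kb})$.

(2) If $\|\gamma_0-\gamma^*\|=o_p(N^{-1/4})$, then $\sqrt N(\theta_k-\theta^*)\to_d\mathcal N(0,\Sigma_\theta)$.

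(3) Under Assumption \ref{as:cs}(a), the rate $o_p(N^{-1/6})$ suffices in (2), and $b=1/2$ gives $\Delta_k=O_p(N^{-(2^{k+1}-1)/2})$.
\end{prop}

\subsection{Total cost without consistent initial values}

\begin{prop}[Upper bound]\label{p:upper}
Suppose that Assumption \ref{as:stat} holds. Suppose also that, with probability approaching one, Assumption \ref{as:con} holds with a fixed $\beta$ and $\|\gamma_0-\gamma^*\|\le r/2$. Fix $s\ge1$, and run Algorithm \ref{a:graded} with $\varepsilon=N^{-s/2}/\ln N$ and $\delta=\varepsilon^{1/\ln\ln N}$, in one of two ways:

(i) under Assumption \ref{as:cs}, take $\bar\ell=N^{-1/2}(\ln N)^2$ and let $\tau=s+n(s-1)$;

(ii) otherwise, take $\bar\ell=L$ and let $\tau=(n+1)s$.

\noindent Then the algorithm performs $K=O(\ln\ln N)$ minimizations and at most $(\tau+o(1))T_N$ evaluations of $\Phi$, and
\[
\|\gamma_K-\hg\|=o_p(N^{-s/2}),\qquad\sqrt N(\theta_K-\theta^*)\to_d\mathcal N(0,\Sigma_\theta).
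\]
\end{prop}

\subsection{Optimality among Jacobian-free algorithms}

A \emph{query} returns the value of $\Phi$, or one directional derivative of $\Phi$ of any order, at a point and in directions chosen by the algorithm. A \emph{Jacobian-free algorithm} is any measurable, possibly randomized, procedure that knows the data and $Q$ and learns about $\Phi$ through adaptive queries. All its other computation is free. The class includes NFXP with numerical derivatives and SLC with a Krylov solver, with or without spectral or Anderson acceleration. Products with the transposed Jacobian are excluded.

\begin{prop}[Lower bound]\label{p:lower}
Fix $n\ge1$, $\beta\in(0,1)$, $s\ge1$, and case (i) or (ii) of Proposition \ref{p:upper}. There is $\kappa>0$ with the following property. Let a Jacobian-free algorithm make at most $\tau'T_N$ queries, where $\tau'<\tau$, and return $\vartheta$. Then there is a sequence of linear Gaussian models with $n_Y=n+1+\lceil(\ln N)^4\rceil$, satisfying all hypotheses of that case with $\gamma_0=0$, for which
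\[
\Pr\big(|\vartheta-\hth|>\kappa N^{-s/2}\big)\ge\tfrac12\qquad\text{for all large }N .
\]
The constant $L$ of these models depends only on $n$ and $\beta$.
\end{prop}

The key step is Lemma \ref{l:vol}. The equilibrium and its $n$ derivatives have approximation errors that span an $(n+1)$-dimensional volume. One query can multiply this volume by no less than about $\beta$. The logarithmic accuracies of the $n+1$ vectors must therefore be paid for additively, however the algorithm mixes its queries.

Some growth of $n_Y$ is necessary for the lower bound. If $n_Y$ is fixed, one can form the Jacobian column by column and run Algorithm \ref{a:exact} with $O(\ln\ln N)$ queries.

\section{Conclusions}\label{s:con}

The factor $\ell$ that governs the speed of ZJP algorithms also governs the least cost of Jacobian-free estimation. Under correct specification, an efficient estimator costs asymptotically one solution of the model to statistical accuracy. Reproducing the NFXP estimator to the same accuracy under misspecification costs $n+1$ such solutions. In both cases, each further factor $N^{-1/2}$ of accuracy costs $n+1$ more.

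The results are local, and the constants in (\ref{eq:tau}) are asymptotic for fixed $n$ and $\beta$. The remainder in (\ref{eq:cost}) grows with $n$ and may matter at moderate sample sizes. No numerical experiments are reported here. The lower bound is a worst-case statement, and models with more structure, such as a symmetric Jacobian, can be cheaper.

\appendix
\section{Proof}\label{s:proof}

The constant $C$ may change from line to line. It depends only on $L$ in Section \ref{ss:a1} and only on $(L,\beta,n)$ in Section \ref{ss:a2}.

\subsection{Local convergence (Proofs of Lemma \ref{l:step} and Propositions \ref{p:exact} and \ref{p:rates})}\label{ss:a1}

Since $D^3\Upsilon_k=0$ and $D^3\Y$ is bounded, Taylor's theorem gives, for $\theta$ in the domain of $\Y$ with $|\theta-\theta_k|\le\varrho$,
\begin{equation}\label{eq:Taylor}
\begin{gathered}
\|R_k(\theta)\|\le\eta_0+\eta_1\varrho+\eta_2\varrho^2+C\varrho^3,\\
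\|DR_k(\theta)\|\le\eta_1+\eta_2\varrho+C\varrho^2,\qquad
\|D^2R_k(\theta)\|\le\eta_2+C\varrho .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:step}]
By the chain rule, $\nabla^2\widetilde Q_k(\theta)$ is a locally Lipschitz function of $(\theta,\Upsilon_k(\theta),D\Upsilon_k(\theta),D^2\Upsilon_k)$. This function equals $\nabla^2Q_{NFXP}(\hth)$ at $(\hth,\widehat Y,D\Y(\hth),D^2\Y(\hth))$. By (\ref{eq:Taylor}), there is $r_2=r_2(L)$ such that $\nabla^2\widetilde Q_k\succeq I/(2L)$ on the ball $|\theta-\hth|\le r_2$ whenever $r_1\le r_2$.

Subtracting $\nabla Q_{NFXP}(\hth)=0$ from the gradient of $\widetilde Q_k$ gives
\[
\nabla\widetilde Q_k(\hth)=\Big(\nabla_\gamma Q(\hth,\Upsilon_k(\hth))-\nabla_\gamma Q(\hg)\Big)\begin{pmatrix}I\\D\Upsilon_k(\hth)\end{pmatrix}+\nabla_YQ(\hg)\,DR_k(\hth).
\]
The first term has norm at most $C\|R_k(\hth)\|$. By strong convexity, the minimizer of $\widetilde Q_k$ over the ball lies within $2L|\nabla\widetilde Q_k(\hth)|\le Cr_1$ of $\hth$.

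For $r_1$ small relative to $r_2$, this minimizer is interior, is the only stationary point in the ball, and is closer to $\theta_k$ than any point outside the ball. It is therefore $\theta_k^+$, and the bound on $|\theta_k^+-\hth|$ follows. Finally, $\|\Upsilon_k(\theta_k^+)-\widehat Y\|\le\|R_k(\hth)\|+C|\theta_k^+-\hth|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:exact}]
Suppose $\Delta_k\le r_0$. Then $\|Y_k-\Y(\theta_k)\|\le C\Delta_k$. The vectors $\bar Y$ and $y$ are successive Newton iterates for $G(\cdot\,;\theta_k)=0$. Hence $\|\bar Y-\Y(\theta_k)\|\le C\Delta_k^2$ and $\eta_0\le C\Delta_k^4$.

Differentiating $G(\Y(\theta);\theta)=0$ twice shows that the formulas for $Z$ and $B$ return $D\Y(\theta_k)$ and $D^2\Y(\theta_k)$ when $\bar Y=\Y(\theta_k)$. The formulas are Lipschitz in $\bar Y$, so $\eta_1,\eta_2\le C\Delta_k^2$.

By (\ref{eq:Taylor}), $\|R_k(\hth)\|\le C\Delta_k^3$ and $\|DR_k(\hth)\|\le C\Delta_k^2$. Lemma \ref{l:step} gives the first inequality. The second holds for small $r_0$ because $\ell\le L$, and it completes the induction.
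\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rates}]
We have $\Delta_0\le\|\gamma_0-\gamma^*\|+O_p(N^{-1/2})$, so Proposition \ref{p:exact} applies with probability approaching one. It gives $\Delta_{k+1}\le C\Delta_k^2$, which proves (1). In (2) it gives $\Delta_k\le\Delta_1=o_p(N^{-1/2})$, and Slutsky's theorem applies.

In (3), $\Delta_0=o_p(N^{-1/6})$ implies $\ell\Delta_0^2+\Delta_0^3=o_p(N^{-1/2})$. Also, $\Delta_k=O_p(N^{-a/2})$ with $a\ge1$ implies $\Delta_{k+1}=O_p(N^{-(2a+1)/2})$. Starting from $a=1$ yields the stated rate.
\end{proof}

\subsection{Computational costs (Proof of Proposition \ref{p:cost})}\label{ss:a2}

We first choose $A\ge L$ large and then $r\le\min\{(AL)^{-2},e^{-e}\}$ small. The constants $C$ in Step 2 do not depend on $A$.

\medskip\noindent\emph{Step 1: the tolerances.} Since $A\zeta\bar\ell\le\varepsilon$, $\zeta\le\delta$ and $\bar\ell\le L$, induction on (\ref{eq:tol}) gives $t_{0,k}\le r$ and
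\[
t_{0,k+1}\le\max\{\varepsilon,\ AL\max(\delta,t_{0,k})\,t_{0,k}\}
\le\max\{\varepsilon,\ \max(\delta,t_{0,k})^{1/2}\,t_{0,k}\}.
\]
Thus all three sequences are nonincreasing. While $t_{0,k}>\delta$, we have $t_{0,k+1}\le\max\{\varepsilon,t_{0,k}^{3/2}\}$. Afterwards, $t_{0,k+1}\le\max\{\varepsilon,\delta^{1/2}t_{0,k}\}$. This proves the bound on $K$. Since $\varepsilon\le A^2\zeta$, we also have
\begin{equation}\label{eq:order}
h\le t_{0,k+1}/A^2\le t_{1,k+1}\le t_{2,k+1}\le r .
\end{equation}

\noindent\emph{Step 2: the errors.} We prove by induction that
\begin{equation}\label{eq:ind}
\Delta_k\le t_{0,k},\qquad\|D^jR_{k-1}(\theta_k)\|\le A\,t_{j,k}\quad(j=0,1,2).
\end{equation}
For $k=0$ this holds when $A$ is large, because $\|Y_0-\Y(\theta_0)\|\le Cr$ and $D\Y$ and $D^2\Y$ are bounded.

Assume (\ref{eq:ind}) at $k$. The choice of $q_{j,k}$ gives $\beta^{q_{j,k}}A\,t_{j,k}\le t_{j,k+1}/A^2$. The iterates for $y$ contract towards $\Y(\theta_k)$ and so remain in $\mathcal B$. Hence $\eta_0\le t_{0,k+1}/A^2$.

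With exact derivatives, the updates of $Z$ and $B$ are affine contractions with modulus $\beta$. Their fixed points lie within $C\eta_0$ of $D\Y(\theta_k)$ and within $C(\eta_0+\eta_1)$ of $D^2\Y(\theta_k)$, respectively. The starting values of $Z$ and $B$ are bounded by $C$: they are zero if $k=0$, and $A\,t_{j,k}\le Ar\le1$ if $k\ge1$. By induction over the inner steps, the iterates stay bounded by $C$ and each finite difference adds an error of at most $Ch$. These errors accumulate to at most $Ch/(1-\beta)$. By (\ref{eq:order}),
\[
\eta_1\le t_{1,k+1}+C(\eta_0+h)\le Ct_{1,k+1},\qquad
\eta_2\le t_{2,k+1}+C(\eta_0+\eta_1+h)\le Ct_{2,k+1}.
\]
In particular, Lemma \ref{l:step} applies when $r$ is small.

Definition (\ref{eq:tol}) ensures that
\[
t_{0,k}\le t_{2,k+1},\qquad t_{2,k+1}t_{0,k}\le t_{1,k+1},\qquad t_{1,k+1}\max(\bar\ell,t_{0,k})\le t_{0,k+1}/A .
\]
Hence (\ref{eq:Taylor}) gives, for $|\theta-\theta_k|\le2t_{0,k}$,
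\begin{equation}\label{eq:R}
\|R_k(\theta)\|\le Ct_{0,k+1}/A,\qquad\|DR_k(\theta)\|\le Ct_{1,k+1},\qquad\|D^2R_k(\theta)\|\le Ct_{2,k+1}.
\end{equation}
Both $\hth$ and $[\hth]$ lie in this ball. By (\ref{eq:H}),
\[
|\nabla_YQ(\hg)DR_k(\hth)|\le C\bar\ell\,t_{1,k+1}+Ch\le Ct_{0,k+1}/A .
\]
Lemma \ref{l:step} and the rounding bound now give $|\theta_{k+1}-\hth|\le Ct_{0,k+1}/A$. For large $A$, the point $\theta_{k+1}$ therefore lies in the ball where (\ref{eq:R}) holds. Thus
\[
\|Y_{k+1}-\widehat Y\|\le\|R_k(\theta_{k+1})\|+C|\theta_{k+1}-\hth|\le Ct_{0,k+1}/A .
\]
Taking $A\ge C$ proves (\ref{eq:ind}) at $k+1$. In particular, $\Delta_K\le\varepsilon$.

\medskip\noindent\emph{Step 3: the count.} Iteration $k$ uses at most $q_{0,k}+1+nq_{1,k}+\frac{n(n+1)}2(q_{2,k}+3)$ evaluations. With $A$ now fixed, the sums telescope:
\[
\sum_{k<K}q_{j,k}\le\frac{\ln(1/t_{j,K})}{\ln(1/\beta)}+CK .
\]
Here $t_{0,K}=\varepsilon$, $t_{1,K}\ge\zeta$ and $t_{2,K}\ge\delta$. Also, $\ln(1/\zeta)\le\max\{0,\ln(\bar\ell/\varepsilon)\}+\ln(A/\delta)$. This gives (\ref{eq:cost}). \qed

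\subsection{Upper bound (Proof of Proposition \ref{p:upper})}

The stated inputs give $K=O(\ln\ln N)$ and $\ln(1/\delta)=o(\ln N)$, so (\ref{eq:cost}) equals $(\tau+o(1))T_N$. Also, $\Delta_0\le r$ with probability approaching one. It remains to verify (\ref{eq:H}) with probability approaching one. This is immediate in case (ii) and under Assumption \ref{as:cs}(a), since then $\Pr(\ell\le\bar\ell)\to1$.

Under Assumption \ref{as:cs}(b), condition on $\mathcal X$. The outcomes affect $\Upsilon_k$ only through the grid points $\theta_1,\dots,\theta_k$. With probability approaching one, $\Y(\theta)$ for $\theta$ near $[\hth]$ is the unique fixed point of $\Phi(\cdot\,;\theta)$ within $1/(2L)$ of $Y^*$. This description of $\Y$ does not involve the outcomes. So $DR_k([\hth])$ is a nonrandom function of $(\theta_1,\dots,\theta_k,[\hth])$.

Let these arguments range over all grid points within $3r$ of $\theta_0$, for all $k<K$, discarding combinations at which the function is undefined. Let $\mathcal V$ consist of the nonzero columns of the resulting matrices, scaled to norm one. This set is nonrandom, and
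\[
\ln(2|\mathcal V|)=O\big((K+1)\ln(1/h)\big)=O\big((\ln N)^2\big).
\]
Symmetrization and the maximal inequality for Rademacher sums give
\[
E\Big[\max_{v\in\mathcal V}\Big|\sum_i\psi_iv\Big|\ \Big|\ \mathcal X\Big]
\le2\Big(2\ln(2|\mathcal V|)\sum_iE[\|\psi_i\|^2\mid\mathcal X]\Big)^{1/2}.
\]
Also, $\|\nabla_YQ(\hg)-\nabla_YQ(\gamma^*)\|=O_p(N^{-1/2})$ by Assumption \ref{as:stat}. Hence
\[
\max_{v\in\mathcal V}|\nabla_YQ(\hg)v|=O_p(N^{-1/2}\ln N),
\]
which is at most $\bar\ell/\sqrt n$ with probability approaching one.

On that event, (\ref{eq:H}) holds at iteration $k$ provided $\theta_1,\dots,\theta_k$ lie within $3r$ of $\theta_0$. The induction (\ref{eq:ind}) guarantees this at every step. Therefore $\Delta_K\le\varepsilon=o(N^{-s/2})$ with probability approaching one. Slutsky's theorem gives the limit distribution. \qed

\subsection{Lower bound (Proof of Proposition \ref{p:lower})}

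\begin{lem}\label{l:vol}
Let $0<\beta'<\beta<1$. There are $c,C>0$, depending only on $\beta$ and $\beta'$, with the following property. Let $S$ be a uniformly distributed $d\times d$ orthogonal matrix. Let $\bar U$ be a fixed $d\times(n+1)$ matrix of full column rank, and put $\bar X=(I-\beta S)^{-1}\bar U$. Let $v_1,\dots,v_T$ be orthonormal, with each $v_{i+1}$ a function of $Sv_1,\dots,Sv_i$. Let $P$ be the projection onto their orthogonal complement.

If $M=2T+n+1$ and $d\ge CM$, then with probability at least $1-CM^3e^{-cd/M^2}$,
\[
\det(\bar X'P\bar X)\ge(\beta')^{2T}\det(\bar X'\bar X).
\]
\end{lem}

\begin{proof}
Choose $\omega\in(0,1/2)$ with $\beta\sqrt{1-4\omega^2}\ge\beta'$, and an integer $p\ge1$ with $\beta^p\le\omega$. Let $V_i=\operatorname{span}(v_1,\dots,v_i)$, and let $P_i$ be the projection onto $V_i^\perp$.

Fix $i<T$. Let $\K$ be spanned by $V_{i+1}$, $SV_i$ and the columns of $\bar U$, and let $\Pi$ be the projection onto $\K$. This space has dimension at most $M$ and is determined by $Sv_1,\dots,Sv_i$. Put $\K^+=\K+S\K+\dots+S^{p-1}\K$.

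Extend $v_1,\dots,v_i$ to an orthonormal basis of $\K$, then of $\K+S\K$, and so on up to $\K^+$. Reveal the image under $S$ of each new vector in turn. The new vectors $a_1,a_2,\dots$ number at most $pM$ and form a basis of $\K^+\cap V_i^\perp$. Each $a_j$ is determined by the images revealed before it.

By invariance of the law of $S$, the vector $Sa_j$ is conditionally uniform on the unit sphere orthogonal to those images. That sphere lies in a space of dimension at least $d-pM\ge d/2$. For each vector $f$ of a fixed orthonormal basis of $\K$, the spherical cap bound gives $\Pr(|f'Sa_j|>t)\le2e^{-dt^2/4}$. Take $t=\omega/(M\sqrt p)$ and a union bound over $f$, $j$ and $i$. With the stated probability, for every $i<T$,
\begin{equation}\label{eq:fresh}
|\Pi Sa|\le\omega|a|\qquad\text{for all }a\in\K^+\cap V_i^\perp .
\end{equation}

Now let $x$ lie in the range of $P_i\bar X$. Then $x$ differs from a vector in the range of $\bar X$ by an element of $V_i$, so $(I-\beta S)x\in\K$. The identity
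\[
x=\sum_{j<p}\beta^jS^j(I-\beta S)x+\beta^pS^px
\]
shows that $x$ is within $\omega|x|$ of its projection onto $\K^+$. That projection is orthogonal to $V_i$, because $x\perp V_i$ and $V_i\subset\K^+$. Hence (\ref{eq:fresh}) gives $|\Pi Sx|\le2\omega|x|$. Since $V_{i+1}\subset\K$,
\[
|P_{i+1}x|\ge|(I-\Pi)x|=\beta|(I-\Pi)Sx|\ge\beta'|x| .
\]

With $W_i=\bar X'P_i\bar X$, this says $W_{i+1}\succeq(\beta')^2W_i$. In particular, every $W_i$ is positive definite. But $W_i-W_{i+1}=\bar X'v_{i+1}v_{i+1}'\bar X$ has rank at most one. So $W_i^{-1/2}W_{i+1}W_i^{-1/2}$ has at most one eigenvalue different from one, and that eigenvalue is at least $(\beta')^2$. Therefore $\det W_{i+1}\ge(\beta')^2\det W_i$. Multiplying over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
\emph{Step 1: a random model.} Let $d=\lceil(\ln N)^4\rceil$. Fix orthonormal $u_0,\dots,u_n\in\R^d$, put $U=(u_1,\dots,u_n)$, and fix a small $b\in(0,1]$. Independently draw a uniform orthogonal matrix $S$ and vectors $g_1,g_2\sim\mathcal N(0,I_d/d)$. For $Y=(\mu,x)\in\R^{n+1}\times\R^d$, define
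\[
\Phi(Y;\theta)=\Big(\big(\theta+e_1g_1'x,\ g_2'x\big),\ \ \beta Sx+bu_0+U\theta\Big).
\]
The equilibrium is $(\mu(\theta),x(\theta))$, where
\[
x(\theta)=x_0+X\theta,\qquad (x_0,X)=(I-\beta S)^{-1}(bu_0,U),
\]
\[
\mu(\theta)=\begin{pmatrix}e_1g_1'x_0\\g_2'x_0\end{pmatrix}+J\theta,\qquad
J=\begin{pmatrix}I+e_1z_1'\\z_2'\end{pmatrix},\qquad z_j=X'g_j .
\]

In case (i), let $\iota=0$ and $\ell_N=N^{-1/2}$. In case (ii), let $\iota=1$ and $\ell_N=1$. The observations are i.i.d.\ $\mathcal N(\mu(0)+\iota e_{n+1},I_{n+1})$, with sample mean $\bar w$. The criterion is $Q=|\mu-\bar w|^2/2$. It is a GMM criterion and, up to an additive constant, the negative average Gaussian log-likelihood.

Call $(S,g_1,g_2)$ admissible if $|g_j|\le2$ and $|z_j|\le d^{-1/4}$ for $j=1,2$. Since $E|z_j|^2\le n/((1-\beta)^2d)$, this has probability tending to one. For admissible models, $\|\nabla_Y\Phi\|\le\beta$ in the norm $\|Y\|=\max\{\beta|\mu|/3,|x|\}$, and $J\to(I,0)'$.

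Put $\xi=\bar w-\mu(0)$. Then $\hth=(J'J)^{-1}J'\xi$ and $\theta^*=\iota(J'J)^{-1}J'e_{n+1}\to0$. Every admissible sequence thus satisfies Assumptions \ref{as:con} and \ref{as:stat}, with $\Sigma_\theta=I$ and with $L$ independent of $b$. It satisfies Assumption \ref{as:cs}(a) if $\iota=0$. For small $b$ and large $N$, it also satisfies $\|\gamma^*\|\le r/2$.

Put $\varepsilon=\kappa N^{-s/2}$. It suffices to prove that
\begin{equation}\label{eq:goal}
\limsup_N\Pr(|\vartheta-\hth|\le\varepsilon)\le1/4,
\end{equation}
where the probability includes the draw of the model. Averaging then yields, for each large $N$, an admissible model with success probability at most $1/2$.

\medskip\noindent\emph{Step 2: what the queries leave unknown.} The deviations $w_i-\bar w$ are independent of $(S,g_1,g_2,\bar w)$, so we include them in the algorithm's random seed. Because $\Phi$ is affine, a query reveals at most $(Sv,g_1'v,g_2'v)$ for one chosen $v\in\R^d$. By orthogonalizing, and adding queries if necessary, we may assume that the algorithm observes these triples for orthonormal $v_1,\dots,v_T$, with $T=\lfloor\tau'T_N\rfloor$. Let $P$ be the projection onto their orthogonal complement.

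Since $\beta^{T_N}=N^{-1/2}$ and $\tau'<\tau$, we can fix $\beta'<\beta$ and $c_0>0$ such that $(\beta')^TN^{\tau/2}\ge N^{c_0}$.

For fixed values of $g_1$, $g_2$, $\bar w$ and the seed, apply Lemma \ref{l:vol} with $\bar U=(bu_0,U)$. Its conclusion fails on a set of matrices $S$ of uniform measure at most $p_N=e^{-c(\ln N)^2}$, for some $c>0$ and all large $N$. In the actual experiment $\bar w$ depends on $S$, but its conditional density given the model is at most $N^{(n+1)/2}$. The actual failure probability is therefore at most
\[
\Pr(|\bar w|>N)+(2N)^{n+1}N^{(n+1)/2}p_N\longrightarrow0 .
\]

Define
\[
\alpha=|Px(\vartheta)|,\qquad\sigma=\|PX\|,\qquad m=\max\{\alpha,\ell_N\sigma\},
\]
where $\|PX\|$ is the spectral norm. Replacing the column $x_0$ of $\bar X=(x_0,X)$ by $x(\vartheta)$ leaves $\det(\bar X'P\bar X)$ unchanged. By Hadamard's inequality, with probability tending to one,
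\[
m^{n+1}/\ell_N^n\ \ge\ \alpha\sigma^n\ \ge\ \det(\bar X'P\bar X)^{1/2}\ \ge\ b\,2^{-(n+1)}(\beta')^T .
\]
For $\kappa\le1$, we have $\ell_N^n/\varepsilon^{n+1}\ge N^{\tau/2}$ in both cases. Hence, with probability tending to one,
\begin{equation}\label{eq:m}
m/\varepsilon\ge\tfrac12\,(bN^{c_0})^{1/(n+1)} .
\end{equation}

\noindent\emph{Step 3: a regular event.} Write $\mu(\theta)-\bar w=(\rho_1(\theta),\rho_2(\theta))\in\R^n\times\R$. The vector $\xi/\ell_N$ is standard normal if $\iota=0$, and tends in probability to $e_{n+1}$ if $\iota=1$. Since $J\to_p(I,0)'$,
\[
\hth=O_p(\ell_N),\qquad\rho_1(\hth)=o_p(\ell_N),\qquad\rho_2(\hth)=-\xi_{n+1}+o_p(\ell_N).
\]
So there is $c_1\in(0,1)$, independent of the algorithm, such that the event
\[
\mathcal R=\Big\{|z_1|,|z_2|\le\tfrac{c_1}4,\quad|\hth|\le\tfrac{\ell_N}{c_1},\quad|\rho_1(\hth)|\le\tfrac{\ell_N}8,\quad|\rho_2(\hth)|\ge c_1\ell_N\Big\}
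\]
has probability at least $7/8$ for large $N$.

Set $\kappa=c_1^2/768$, and let $\mathcal E=\mathcal R\cap\{|\vartheta-\hth|\le\varepsilon\}$. From now on, $\rho_j$ means $\rho_j(\vartheta)$. The gradient of $Q_{NFXP}$ at $\vartheta$ is
\[
F=J'J(\vartheta-\hth)=(I+z_1e_1')\rho_1+z_2\rho_2 .
\]
On $\mathcal E$ we have $\|J\|\le2$, and $\varepsilon\le\kappa\ell_N$ always holds. Thus, on $\mathcal E$,
\begin{equation}\label{eq:E}
|F|\le4\varepsilon,\qquad|\rho_1|\le\ell_N/4,\qquad|\rho_2|\ge3c_1\ell_N/4,\qquad|\vartheta|\le2\ell_N/c_1 .
\end{equation}

\noindent\emph{Step 4: anti-concentration.} Given $S$, $\bar w$ and the seed, the vectors $g_1$ and $g_2$ are independent Gaussians, each with precision matrix $dI+Nx_0x_0'$. Each query is determined by the earlier answers and reveals linear functionals of $g_1$ and $g_2$. By induction over the queries, conditioning also on all answers gives this Gaussian law conditioned on the observed values $g_j'v_i$. The conditioning fixes $\vartheta$, $P$, $\alpha$, $\sigma$ and $m$.

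By Step 2 and (\ref{eq:E}), we need only consider outcomes for which (\ref{eq:m}) holds and $|\vartheta|\le2\ell_N/c_1$. For such an outcome, we choose an index $j$, a unit vector $\nu$ in the range of $P$, and a unit vector $\lambda\in\R^n$. We then condition on all of $(g_1,g_2)$ except the coordinate $t=\nu'g_j$, and consider $\varphi(t)=\lambda'F$. This is a polynomial of degree at most two. The choices are as follows.

If $\alpha\ge\ell_N\sigma$, take $j=1$, $\nu=Px(\vartheta)/\alpha$ and $\lambda=e_1$. On $\mathcal E$,
\[
\varphi'(t)=(1+e_1'z_1)\alpha+(e_1'X'\nu)(e_1'\rho_1)\ge\tfrac34\alpha-\tfrac14\ell_N\sigma\ge m/2 .
\]
If $\alpha<\ell_N\sigma$, take $j=2$ and singular vectors with $PX\lambda=\sigma\nu$. On $\mathcal E$,
\[
|\varphi'(t)|=\big|\sigma\rho_2+(\lambda'z_2)(\nu'x(\vartheta))\big|\ge\tfrac34c_1\ell_N\sigma-\tfrac14c_1\alpha\ge c_1m/2 .
\]

In either case, $\mathcal E$ forces $t$ into the set where $|\varphi|\le4\varepsilon$ and $|\varphi'|\ge c_1m/2$. A nonconstant polynomial of degree at most two takes each value at most twice. By a change of variables, this set has length at most $32\varepsilon/(c_1m)$.

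The variable $t$ is conditionally normal with precision $d+N(\nu'x_0)^2$, and
\[
|\nu'x_0|\le\alpha+|\vartheta|\sigma\le3m/c_1 .
\]
Its density is therefore at most $\sqrt d+3\sqrt N\,m/c_1$. Using $\sqrt N\varepsilon\le\kappa$, the conditional probability of $\mathcal E$ is at most
\[
\frac{32\sqrt d\,\varepsilon}{c_1m}+\frac{96\kappa}{c_1^2}=o(1)+\frac18,
\]
where the $o(1)$ is uniform by (\ref{eq:m}). Adding $\Pr(\mathcal R^c)\le1/8$ and the vanishing probability that (\ref{eq:m}) fails proves (\ref{eq:goal}).
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aguirregabiria, V. and Mira, P. (2002). Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models. \emph{Econometrica}, 70.
\item Arbel, M. and Mairal, J. (2022). Amortized implicit differentiation for stochastic bilevel optimization. \emph{International Conference on Learning Representations}.
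\item Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184.
\item Dearing, A. and Blevins, J. R. (2025). Efficient and convergent sequential pseudo-likelihood estimation of dynamic discrete games. \emph{Review of Economic Studies}, 92.
\item Dembo, R. S., Eisenstat, S. C., and Steihaug, T. (1982). Inexact Newton methods. \emph{SIAM Journal on Numerical Analysis}, 19.
\item Derezi\'nski, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\item Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{Advances in Neural Information Processing Systems}, 28.
\item Fukasawa, T. (2026). Sequential algorithm for structural estimations with equilibrium constraints. arXiv:2606.04356.
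\item Gould, N. I. M., Rees, T., and Scott, J. A. (2019). Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems. \emph{Computational Optimization and Applications}, 73.
\item Griewank, A. and Faure, C. (2002). Reduced functions, gradients and Hessians from fixed-point iterations for state equations. \emph{Numerical Algorithms}, 30.
\item Halikias, D., Hochstenbach, M. E., and Townsend, A. (2026). Transpose-free linear algebra. arXiv:2606.01335.
\item Hamdi, A. and Griewank, A. (2011). Reduced quasi-Newton method for simultaneous design and optimization. \emph{Computational Optimization and Applications}, 49.
\item Imai, S., Jain, N., and Ching, A. (2009). Bayesian estimation of dynamic discrete choice models. \emph{Econometrica}, 77.
\item Jang, U. and Ryu, E. K. (2026). Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.
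\item Kasahara, H. and Shimotsu, K. (2008). Pseudo-likelihood estimation and bootstrap inference for structural discrete Markov decision models. \emph{Journal of Econometrics}, 146.
\item Kasahara, H. and Shimotsu, K. (2012). Sequential estimation of structural models with a fixed point constraint. \emph{Econometrica}, 80.
\item Lee, J. and Seo, K. (2015). A computationally fast estimator for random coefficients logit demand models using aggregate data. \emph{RAND Journal of Economics}, 46.
\item Park, J. and Ryu, E. K. (2022). Exact optimal accelerated complexity for fixed-point iterations. \emph{International Conference on Machine Learning}.
\item Robinson, S. M. (1972). A quadratically-convergent algorithm for general nonlinear programming problems. \emph{Mathematical Programming}, 3.
\item Schnabel, R. B. and Frank, P. D. (1984). Tensor methods for nonlinear equations. \emph{SIAM Journal on Numerical Analysis}, 21.
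\end{list}}

\end{document}
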